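# SUPERLINEAR MINIMIZATION OF COERCIVE SUBANALYTIC CONVEX FUNCTIONS FROM VALUES AND SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R$ be a convex function with a nonempty bounded optimal set, known only through an oracle which returns its exact value and one arbitrary subgradient. We construct a deterministic method, depending only on $n$, which reaches accuracy $\varepsilon$ after $O((\ln\ln(1/\varepsilon))^2)$ oracle calls whenever $f$ is subanalytic. It needs no smoothness, strict complementarity, growth condition, uniqueness of the minimizer or knowledge of the optimal value. The leading constant is not explicit, but it is uniform over every semialgebraic family of such functions, however ill-conditioned. The method replaces the Newton vector field by an affine field which nearly satisfies Euler's identity for $f$, and which is fitted by linear programming. Without subanalyticity, the same method needs $o(\ln(1/\varepsilon))$ calls if a weighted rescaling of $f$ converges to a finite coercive function. This covers nondegenerate partly smooth functions.

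**Key words.** Convex minimization, nonsmooth optimization, superlinear convergence, oracle complexity, continuous Newton method, o-minimal structures, scaling.

**AMS subject classifications.** 90C25, 90C60, 65K05, 49J52, 32B20

**1. Introduction.** If $f$ is smooth and has a positive definite Hessian at its minimizer, Newton's method started nearby solves

$$(P)\qquad \min\{f(x):x\in\mathbb R^n\}$$

to accuracy $\varepsilon$ in $O(\ln\ln(1/\varepsilon))$ iterations. Its continuous version needs much less. Alvarez and Pérez [1] observed that the Newton trajectories are described by

$$(1)\qquad e^{-t}x_0^*\in\partial f(u(t)),$$

a relation which is meaningful for any convex function. To treat nonsmooth and degenerate problems they coupled this flow with a parametric approximation of $f$, and in certain cases they compensated for the loss of strong convexity by a rescaling. They were motivated by the lack of a general rule saying how far a discrete method may move the parameter in one step, and where it should then restart. Behind this lies the question studied here: does superlinear convergence survive when $f$ is nonsmooth, degenerate, or has many minimizers?

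We ask it in the black-box model, where one obtains only $f(x)$ and some $g\in\partial f(x)$, and where every evaluation is counted. Over all Lipschitz convex functions the worst-case cost is of order $n\ln(1/\varepsilon)$ [18]. The search for a superlinear method on the functions met in practice goes back to the 1970s; see [17].

The known answers are partial. Lemaréchal and Mifflin [12] treat one variable. The $\mathcal{VU}$-algorithm [16] is superlinear in its outer iterations under nondegeneracy assumptions, but each outer iteration calls a bundle subroutine. Lewis and Wylie [15] obtain fast local convergence for nondegenerate max-functions by using Hessians. Charisopoulos and Davis [4] obtain it from subgradients when the minimum is sharp and its value is known. For nonsmooth functions with quadratic growth, the first-order methods of [5, 8] have linear or nearly linear local rates. Semismooth Newton methods [2, 19], and recent methods for degenerate solutions [10, 11], use derivatives and an explicit structure. We know of no earlier black-box method that is superlinear for all coercive subanalytic convex functions.

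Our starting point is to require exponential decay of the values, where (1) requires it of the subgradients. Suppose that an affine vector field $X(x)=Ex+b$ satisfies *Euler's identity*

$$(2)\qquad \langle g,X(x)\rangle=f(x)-\min f\qquad\text{for all }g\in\partial f(x).$$

Then the solutions of $\dot u+X(u)=0$ satisfy

$$(3)\qquad f(u(t))-\min f=e^{-t}\,(f(u_0)-\min f).$$

For a quadratic function one may take half the Newton field. In general, (2) is linear in the unknowns $(\min f,E,b)$, so each oracle call gives one linear equation for them. Moreover, the flow carries whole level sets to lower ones. It therefore supplies both a starting point and a system of coordinates for the next step.

In §3 we prove that subanalytic convex functions satisfying the assumption $(H_0)$ below obey (2) approximately at all but a few scales. The proof extends the rescaling of [1, §5] from the values to the variables. In §4 we turn this into a method. For every finite subanalytic convex function with a nonempty bounded optimal set, the best point $x_k$ among the first $k$ calls satisfies

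$$f(x_k)-\min f\le\exp\big(-e^{c\sqrt k}\big)$$

for some $c>0$ and all large $k$. Theorem 4.4 gives a bound which is uniform over families. In §5 we replace subanalyticity by a scaling condition and obtain superlinear convergence without an explicit rate.

Several ingredients have precedents. Jacobson and Oksman [9] fitted (2) with a scalar $E$ for smooth functions. Schulz [22] showed that smooth convex functions of finite type have a weighted homogeneous principal part. The optimistic choice of a linear model, and the determinant argument that counts its corrections, come from linear bandit theory; see [21]. We round level sets by a variant of Lenstra's procedure [13], and our line search uses the classical quotient $q/q'$ for multiple roots [23].

The results concern the number of oracle calls, with exact data and exact real arithmetic. We do not estimate the constants or their dependence on $n$.

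**2. Preliminaries.**

**2.1. Basic assumptions.** Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and

$$(H_0)\qquad \operatorname{Argmin}f\ \text{ is nonempty and bounded.}$$

A *call* at $x$ returns $f(x)$ and an arbitrary element of $\partial f(x)$. We write $\mathbb B$ for the closed unit ball. Simplices are always $n$-dimensional. In §§2–4 the constants in $O(\cdot)$ depend only on $n$.

For $h>0$ the set $S_h=\{f\le\min f+h\}$ is a convex body. For every minimizer $\hat x$ and $0<\gamma\le1$,

$$(4)\qquad (1-\gamma)\hat x+\gamma S_h\subset S_{\gamma h}.$$

We fix a polynomially bounded o-minimal structure on the real field and call its definable sets and maps *tame*. The semialgebraic sets and the globally subanalytic sets are two examples. A family $\{f_a\}_{a\in A}$ is tame if the map $(a,x)\mapsto f_a(x)$ is. We use the following facts [6].

* **(T1)** Anything defined from tame objects by a first-order formula is tame. This includes infima, suprema, subdifferentials and one-sided derivatives.
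* **(T2)** In a tame family of subsets of $\mathbb R$, the number of connected components is uniformly bounded. In a tame family of real functions of one variable, so is the number of intervals of monotonicity.
* **(T3)** If $\chi:(0,1)\to\mathbb R$ is tame, then $|\chi(\sigma)|\le\sigma^{-m}$ for some $m$ and all small $\sigma$.

We say that $\eta:A\times(0,\infty)\to[0,\infty)$ is *sparse* if for each $\sigma>0$ there is an $L$ such that, for all $a\in A$, every interval of length $L$ contains a $t$ with $\eta(a,e^{-t})<\sigma$.

**LEMMA 2.1.** *(i) If $w:A\times(0,\infty)\to\mathbb R^m$ is tame and bounded, then the oscillation of $w(a,\cdot)$ on $[h,3h]$ is a sparse function of $(a,h)$.*

*(ii) If $\eta$ is tame and sparse, there is a $C$ such that, for all $a$ and $0<\sigma\le1/2$, the set $\{t:\eta(a,e^{-t})\ge\sigma\}$ is a union of at most $C$ intervals of length at most $C\ln(1/\sigma)$.*

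*Proof.* (i) By (T2), the total variation of $w(a,\cdot)$ has a bound $V$ independent of $a$. Among more than $V/\sigma$ disjoint intervals, one carries an oscillation smaller than $\sigma$.

(ii) The number of intervals is bounded by (T2). Let $\chi(\sigma)$ be the supremum of $1$ and of all ratios $h'/h$ such that $\eta(a,\cdot)\ge\sigma$ on $[h,h']$ for some $a$. This function is finite by sparseness, and it is tame and nonincreasing. By (T3), $\chi(\sigma)\le\sigma^{-C}$ on $(0,1/2]$ for some $C$. $\square$

**2.2. Rounding by the ellipsoid method.** Put $R=8n^2$. We recall the basic property of the ellipsoid method [7], which is bisection when $n=1$. Let $Z$ be a convex set such that $Z\cap R\mathbb B$ contains a ball of radius $1/2$. Suppose that at each trial point outside $Z$ we are given a half-space through that point containing $Z$. Then the method, started from $R\mathbb B$, produces a trial point in $Z$ within a known number $O(1)$ of steps.

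Let $\Sigma$ be a regular simplex with center $0$ and inradius $1$. Its vertices $e_0,\dots,e_n$ have norm $n$.

**LEMMA 2.2.** *Let $K$ be a simplex and $\ell\ge\max_Kf$. Put $S=\{f\le\ell\}$ and $h=\ell-\min f$. There is a procedure* ROUND$(K,\ell)$ *which returns an affine bijection $\Phi$ and a point $\bar x$ with*

$$\Phi(\Sigma)\subset S\subset\Phi(R\mathbb B),\qquad f(\bar x)-\min f\le h/2.$$

*It makes at most $\log_2(\operatorname{vol}S/\operatorname{vol}K)$ exchanges of a vertex, with $O(1)$ calls before each exchange and $O(1)$ calls at the end.*

*Proof.* Use coordinates in which the current simplex is $\Sigma$. Its barycentric coordinates are $\lambda_i(y)=(n+\langle y,e_i\rangle)/(n^2+n)$. For each $i$, run the ellipsoid method on $S\cap\{\lambda_i\ge2\}$. If a point is found, exchange it with $e_i$ and start again. This at least doubles the volume of the simplex.

Suppose that no point is found. If $S$ contained a point $y$ with $|y|=R$, we would have $\langle y,e_i\rangle\ge R$ for some $i$, because $\mathbb B\subset\Sigma$. The ball $(y+\mathbb B)/2$ would then lie in $S\cap\{\lambda_i\ge2\}\cap R\mathbb B$, a contradiction. Hence $S\subset R\mathbb B$.

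Finally, $\{f\le\min f+h/2\}$ contains the ball $(\hat x+\mathbb B)/2$. We run the ellipsoid method with subgradient cuts and let $\bar x$ be its best trial point. $\square$

We call $(\Phi,\ell,\bar x)$ a *state*, and $h$ its *gap*. The known number $\bar h=\ell-f(\bar x)$ lies in $[h/2,h]$.

**2.3. A rule for the step length.** Consider a process with positions $t_j$ and parameters $T_j$, starting from $T_0\ge1$. We say that it follows the *doubling rule* if each step is one of the following:

* a *success*, with $t_{j+1}\ge t_j+T_j/4$ and $T_{j+1}=2T_j$;
* a *failure*, with $t_{j+1}\ge t_j+1/4$ and $T_{j+1}=\max\{T_0,T_j/2\}$.

Under this rule, $t_j\le t_0+\Lambda$ implies $T_j\le\max\{T_0,8\Lambda\}$.

**LEMMA 2.3.** *Suppose that, for each $T$, the positions of the failures with parameter $T$ lie in at most $C$ intervals of length $CT$. Then at most $C'\ln(2+\Lambda)$ steps have $t_j\le t_0+\Lambda$, where $C'$ depends only on $C$ and $T_0$.*

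*Proof.* Between two failures with the same parameter $T>T_0$ there is a success with parameter $T/2$, so their positions differ by at least $T/8$. For $T=T_0$ they differ by at least $1/4$. Thus each value of $T$ accounts for a bounded number of failures. The number of values that occur is at most a constant times $\ln(2+\Lambda)$, and the successes outnumber the failures by at most that number. $\square$

**3. An approximate Euler identity.** We first fix a constant. Let $\mathcal G$ be the compact set of affine bijections $\Psi$ whose linear part has only positive real eigenvalues, and such that $\Psi$ and $\Psi^{-1}$ map $\mathbb B$ into $6n\mathbb B$. View affine maps as matrices of order $n+1$. The principal logarithm is continuous on $\mathcal G$, and $\log\Psi$ is an affine vector field whose flow at time one is $\Psi$. Put

$$M=\max\{|(\log\Psi)(y)|:\Psi\in\mathcal G,\ |y|\le n\}.$$

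An affine field $X$ is *admissible* at level $h$ if $X(S_h)\subset M(S_h-S_h)$. Let $|g|_h=\max\{\langle g,x-x'\rangle:x,x'\in S_h\}$. The *Euler defect* of $f$ is

$$(5)\qquad d_f(h)=\inf_{X\text{ admissible}}\ \sup_{x\in S_{2h},\ g\in\partial f(x)}\frac{|\langle g,X(x)\rangle-(f(x)-\min f)|}{h+|g|_h}.$$

It is unchanged by affine changes of variables, by adding a constant to $f$, and by multiplying $f$ and $h$ by the same positive number.

REMARK. The term $|g|_h$ is needed. Let $f(x)=x^2$ for $x\ge0$ and $f(x)=|x|$ for $x\le0$. The two sides require different fields in (2). With $X(x)=x/2$ the error on the left is of order $h$, whereas $|g|_h$ is of order $\sqrt h$. After rescaling, the left side becomes a vertical wall. Much of the work in §4 is caused by such walls.

**PROPOSITION 3.1.** *Let $\{f_a\}_{a\in A}$ be a tame family of finite convex functions satisfying $(H_0)$. There is a $C$ such that, for all $a$ and $0<\sigma\le1/2$, the set $\{t:d_{f_a}(e^{-t})\ge\sigma\}$ is a union of at most $C$ intervals of length at most $C\ln(1/\sigma)$.*

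*Proof.* The function $(a,h)\mapsto d_{f_a}(h)$ is tame by (T1). By Lemma 2.1(ii) it suffices to prove that it is sparse. We omit the index $a$ and write $h=e^{-t}$.

Let $\Phi_t$ be the affine map which sends $\mathbb B$ onto the ellipsoid of largest volume in $S_h$, and whose linear part is lower triangular with positive diagonal. It is unique, hence tame as a function of $(a,h)$. Define

$$\phi_t(y)=e^t\,(f(\Phi_ty)-\min f),\qquad Q_t=\{(y,r):\phi_t(y)\le r\le3\},\qquad\Psi_{t,s}=\Phi_t^{-1}\Phi_{t+s}.$$

By John's theorem and (4),

$$\mathbb B\subset\{\phi_t\le1\}\subset n\mathbb B,\qquad\{\phi_t\le3\}\subset5n\mathbb B.$$

Consequently, for $0\le s\le1$, both $\Psi_{t,s}$ and its inverse map $\mathbb B$ into $5n\mathbb B$. Their linear parts are triangular with positive diagonal.

Fix an integer $k\ge3$ and a small $\zeta>0$. Apply Lemma 2.1(i) to the entries of $\Psi_{t,1/k}$ together with the values of the support function of $Q_t$ on a finite $\zeta$-net of the unit sphere. We obtain an $L$, independent of $a$, such that every interval of length $L$ contains an interval $[t,t+1]$ on which all these quantities oscillate by less than $\zeta$. In particular, $Q_t$ and $Q_{t+1/k}$ are at Hausdorff distance $O(\zeta)$.

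Let $\Psi=\Psi_{t,1/k}$. The map $\Psi_{t,1}$ is the product of the $k$ maps $\Psi_{t+i/k,1/k}$, $0\le i<k$, and each of them is within $O(\zeta)$ of $\Psi$. If $\zeta$ is small enough in terms of $k$ and $n$, it follows that $\Psi^k\in\mathcal G$. Therefore

$$X=-\log\Psi^k=-k\log\Psi$$

is admissible for $\phi_t$ at level $1$. For $|y|\le5n$ we have $\Psi^{\pm1}y=y\mp X(y)/k+O(k^{-2})$.

The map $\Theta(y,r)=(\Psi y,e^{-1/k}r)$ sends $\operatorname{epi}\phi_{t+1/k}$ onto $\operatorname{epi}\phi_t$. Let $p=(y,\phi_t(y))$ with $\phi_t(y)\le2$. Since $p$ is within $O(\zeta)$ of $Q_{t+1/k}$, the point $\Theta p$ is within $O(\zeta)$ of $\operatorname{epi}\phi_t$. The same holds for $\Theta^{-1}p$, which belongs to $Q_{t+1/k}$ because $2e^{1/3}<3$.

For $g\in\partial\phi_t(y)$, the vector $(g,-1)$ is normal to $\operatorname{epi}\phi_t$ at $p$. Taking its scalar product with $\Theta^{\pm1}p-p$ gives

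$$\frac1k\,|\langle g,X(y)\rangle-\phi_t(y)|\le O(\zeta+k^{-2})(1+|g|).$$

Hence $d_f(e^{-t})=O(k\zeta+1/k)$. This is smaller than any given $\sigma$ if we take $k$ large and then $\zeta$ small. $\square$

**4. The Euler flow method.**

**4.1. A line search.** The approximate identity says nothing about points far above the current level. When a trial point lands beyond a wall, we must come back quickly.

Let $q:\mathbb R\to\mathbb R$ be convex with $q(0)\le0$ and $q(1)>1$. We seek $s\in(0,1)$ with $0<q(s)\le1$. We keep a bracket $[s^-,s^+]$ with $q(s^-)\le0<q(s^+)$ and a parameter $U$. Initially the bracket is $[0,1]$ and $U=1$.

While $q(s^+)>1$, put $r=s^+-s^-$ and $s_i=s^++ir$ for $i=1,2$. With $q'(s_i)>0$ the subgradients supplied by the oracle, compute

$$m_i=\frac{q(s_i)}{q'(s_i)},\qquad\tilde s=s_1-\frac{r\,m_1}{m_2-m_1}.$$

Evaluate $q$ at the midpoint of the bracket and, if $m_1\ne m_2$, at those of the points $\tilde s\pm e^{-U}r/2$ which lie in it. Shrink the bracket accordingly. If the new length is at most $e^{-U}r$, double $U$. Otherwise replace $U$ by $\max\{1,U/2\}$.

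All evaluations take place in $[0,3]$.

**PROPOSITION 4.1.** *The line search stops after at most $1+\log_2q(2)$ steps. If $q$ ranges over a tame family, it stops after at most $C\ln(2+\ln q(2))$ steps, where $C$ depends only on the family.*

*Proof.* By convexity, $q(s^+)\le r\,(q(2)-q(1))\le r\,q(2)$. So the search has stopped once $r\le1/q(2)$. Each step at least halves $r$, which proves the first assertion.

For the second, let $s_0$ be the largest zero of $q$. Using the right derivative, define

$$\nu(d)=\frac{q(s_0+d)}{d\,q'_+(s_0+d)}\in(0,1],\qquad d>0.$$

We claim that there is a $\nu_0>0$ such that $\sup_{[r,2r]}\nu\ge\nu_0$ for all $q$ in the family and all $r>0$. Otherwise, for each $\sigma\in(0,1)$, there would be pairs $(q,r)$ with $\nu\le\sigma$ on $[r,2r]$. Integrating $q'/q$ gives $q(s_0+2r)/q(s_0+r)\ge2^{1/\sigma}$ for every such pair. The infimum of these ratios would be a finite tame function of $\sigma$, contradicting (T3).

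Let $\eta$ be the oscillation of $\nu$ on $[r,3r]$. Put $d_i=s_i-s_0$ and $\nu_i=m_i/d_i$. Then $r<d_1\le2r$ and $d_2=d_1+r$. Each $\nu_i$ lies between $\nu(d_i)$ and the left limit of $\nu$ at $d_i$. Hence $|\nu_2-\nu_1|\le\eta$ and $\nu_1\ge\nu_0-\eta$. If $\eta<\nu_0e^{-U}/25$, then

$$|\tilde s-s_0|=\left|\frac{d_1d_2(\nu_2-\nu_1)}{\nu_1r+(\nu_2-\nu_1)d_2}\right|\le\frac{6r\eta}{\nu_0-4\eta}<\frac{e^{-U}r}2,$$

and the new bracket has length at most $e^{-U}r$.

The positions $t=-\ln r$ follow the doubling rule, and a failure requires $\eta\ge\nu_0e^{-U}/25$. Lemmas 2.1 and 2.3 give the result. $\square$

**4.2. Description of the method.** Let $D=n^2+n+1$. We fix an integer $T_0$, depending only on $n$, such that the finitely many inequalities asserted below for large $T$ hold for all $T\ge T_0$. For an integer $T\ge T_0$ put

$$\tau=T^{-4},\qquad N=T^5,\qquad\rho=e^{-(n+2)T},\qquad\delta=\rho^3.$$

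The *Euler flow method* $(EF)$ starts from any simplex $K^0$. It obtains a first state from ROUND$(K^0,\max_{K^0}f)$ and sets $T=T_0$. It stops if it reaches a state with $\bar h=0$, since $\bar x$ is then optimal. Otherwise it performs a *stage*, working with

$$\phi(y)=\frac{f(\Phi y)-\ell}{\bar h}.$$

Note that $\Sigma\subset\{\phi\le0\}\subset R\mathbb B$ and that $c^*=\min\phi\in[-2,-1]$. The stage begins with an empty list of pairs $(y_i,g_i)$ and repeats Steps 1–3 at most $2D+1$ times.

*Step 1 (fit).* Solve the following linear program in $c$ and $X(y)=Ey+b$. Minimize $c+Te^{-T}\operatorname{tr}E$ subject to $c\in[-2,-1]$, $\operatorname{tr}E\le n+1$, all entries of $E$ and $b$ in $[-T,T]$, and

$$(6)\qquad|c+\langle g_i,X(y_i)\rangle-\phi(y_i)|\le\delta(1+|g_i|)\quad\text{for all listed pairs.}$$

*Step 2 (flow).* Let $\Psi=(I+\tau X)^{-1}$ be the implicit step for $\dot u+X(u)=0$. For $0\le k\le N$ put $\beta_k=1-k/(2N)$ and

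$$(7)\qquad K_k=\Psi^k(\beta_k\Sigma),\qquad\ell_k=(c+e^{-T})\big(1-(1+\tau)^{-k}\big)\le0.$$

Call $k$ *valid* if $\phi\le\ell_k$ at the vertices of $K_k$, and hence on $K_k$. The index $0$ is valid. If $N$ is valid, go to Step 4.

*Step 3 (correction).* By bisection find a valid $k$ such that $k+1$ is not valid. Take a vertex $u$ of $K_{k+1}$ with $\phi(u)>\ell_{k+1}$. If $\phi(u)\le1$, put $y=u$. Otherwise let $z=\Psi^{k+1}(0)$ and apply the line search to $q(s)=\phi(z+s(u-z))$, obtaining $y\in[z,u]$ with $0<\phi(y)\le1$. Add $y$ and its subgradient $g$ to the list.

*Step 4 (acceptance).* Run ROUND$(\Phi K_N,\ \ell+\bar h\ell_N)$, and abandon it if it needs more than $7n\log_2T$ exchanges. If it returns a state with $\bar h_{\rm new}\le e^{-T/2}\bar h$, the stage *succeeds*. We then adopt this state and double $T$.

The stage *fails* if a linear program is infeasible, if the repetitions are exhausted, or if Step 4 does not accept. In that case the new state is given by

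$$\text{ROUND}\big((\Phi\Sigma+\bar x)/2,\ (\ell+f(\bar x))/2\big),$$

and $T$ is replaced by $\max\{T_0,T/2\}$. This rounding needs at most $n\log_2(2R)$ exchanges.

A success multiplies the gap $h$ by at most $2e^{-T/2}\le e^{-T/4}$, and a failure multiplies it by at most $3/4$. So the positions $t=-\ln h$ follow the doubling rule. A stage costs $O(\ln T)$ calls and at most $2D+1$ line searches.

**4.3. Analysis of a stage.** We first show that each correction violates the current model by much more than the tolerance $\delta$. This uses only convexity.

**LEMMA 4.2.** *Step 3 is well defined. With $S=\{\phi\le0\}$, its line search evaluates $\phi$ only in $S+6(S-S)$. The new pair satisfies $\phi(y)\le1$, $|y|\le3R$ and*

$$(8)\qquad\phi(y)-c-\langle g,X(y)\rangle\ge\rho(1+|g|).$$

*Proof.* Let $P=(I+\tau E)^{-1}$. For large $T$ this inverse exists, $|\Psi(0)|\le1/2$, and $|Pe_i-e_i|\le1$ for all $i$. Thus $z=\Psi^k(\Psi(0))\in K_k\subset S$, so $q(0)\le0$. Also $Pe_i\in2\Sigma$, whence $u-z\in2(K_k-K_k)$. This proves the first two assertions. The bound $\phi(y)\le1$ holds by construction, and $|y|\le3R$ follows from (4).

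The inequality $\ln|\det A|\le(\|A\|_F^2-n)/2$, applied to $A=I+\tau E$, gives for large $T$

$$(9)\qquad\det P^j\ge\exp(-j\tau\operatorname{tr}E-1),\qquad0\le j\le N.$$

Since $K_k\subset R\mathbb B$, we have $\|P^k\|\le2R$. The smallest singular value of $P^k$ is therefore at least $e^{-(n+1)T-1}(2R)^{1-n}$, which exceeds $2N\rho$ for large $T$.

Now $y\in K_{k+1}$, so $y+\tau X(y)=\Psi^{-1}y$ belongs to $\Psi^k(\beta_{k+1}\Sigma)$. Because $\beta_{k+1}\Sigma+(2N)^{-1}\mathbb B\subset\beta_k\Sigma$, the ball of radius $\rho$ around this point lies in $K_k$. The subgradient inequality gives

$$\ell_k\ge\phi(y)+\tau\langle g,X(y)\rangle+\rho|g|.$$

On the other hand, (7) and $\phi(y)>\ell_{k+1}$ give

$$\ell_k=\ell_{k+1}+\tau(\ell_{k+1}-c-e^{-T})<\phi(y)+\tau(\phi(y)-c-e^{-T}).$$

Hence the left side of (8) exceeds $e^{-T}+\rho|g|/\tau$. $\square$

In particular, $(EF)$ is well defined and its gaps tend to zero for every $f$ satisfying $(H_0)$.

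**PROPOSITION 4.3.** *If the current gap $h$ satisfies $d_f(h)<\delta/(2R)$, the stage succeeds.*

*Proof.* By (5) there is a field $X^*(y)=E^*y+b^*$, with entries bounded by $2RM\le T$, such that

$$(10)\qquad|c^*+\langle g,X^*(y)\rangle-\phi(y)|\le\delta(1+|g|)\quad\text{if }\phi(y)\le1,\ g\in\partial\phi(y).$$

*(a) The trace of $E^*$ controls volumes.* Let $W(\gamma)=\operatorname{vol}\{\phi\le c^*+\gamma\}$. Since $\phi\le0$ on $\mathbb B$ and $\phi\ge-2$, every $g\in\partial\phi(y)$ satisfies $\langle g,y\rangle\ge|g|-2$. Together with (10), this gives

$$\langle g,X^*(y)-\delta y\rangle\le\phi(y)-c^*+3\delta\qquad\text{if }\phi(y)\le1.$$

Along a solution of $\dot y=X^*(y)-\delta y$, the quantity $\omega=\phi(y)-c^*+3\delta$ therefore satisfies $\dot\omega\le\omega$ almost everywhere, as long as $\phi(y)\le1$. For $3\delta\le\gamma\le1/2$, this flow at time $\ln(1/(2\gamma))$ maps $\{\phi\le c^*+\gamma\}$ into $\{\phi\le c^*+1\}\subset R\mathbb B$. Computing its Jacobian, we obtain

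$$(11)\qquad W(\gamma)\le(2\gamma)^{\operatorname{tr}E^*-n\delta}\operatorname{vol}(R\mathbb B).$$

By (4) we also have $W(\gamma)\ge(\gamma/2)^n\operatorname{vol}\mathbb B$. Taking $\gamma=e^{-T}$ shows that $\operatorname{tr}E^*\le n+1$ for large $T$. Hence $\theta^*=(c^*,b^*,E^*)$ is feasible for every linear program of the stage.

*(b) There are at most $2D$ corrections.* Suppose that there are $2D+1$. Let $\theta_j\in\mathbb R^D$ be the $j$-th solution of Step 1, and put

$$w_j=\theta_j-\theta^*,\qquad a_j=\frac{(1,\ g_j,\ g_jy_j')}{1+|g_j|}\in\mathbb R^D,\qquad V_j=\delta^2I+\sum_{i<j}a_ia_i',$$

where the prime denotes transposition. Then $|a_j|=O(1)$ and $|w_j|=O(T)$. By (6), (8) and (10),

$$|\langle a_i,w_j\rangle|\le2\delta\quad(i<j),\qquad|\langle a_j,w_j\rangle|\ge\rho-\delta.$$

Thus $w_j'V_jw_j=O(T^2\delta^2)$. Since $\delta=\rho^3$, the Cauchy–Schwarz inequality gives, for large $T$,

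$$\frac{\det V_{j+1}}{\det V_j}=1+a_j'V_j^{-1}a_j\ge\frac{(\rho-\delta)^2}{w_j'V_jw_j}\ge\frac1\delta.$$

As $\det V_1=\delta^{2D}$, we get $\det V_{2D+2}\ge1/\delta$. But the entries of $V_{2D+2}$ are $O(1)$, so this is impossible for large $T$. The stage therefore reaches Step 4.

*(c) Step 4 accepts.* Let $(c,b,E)$ be the last solution of Step 1. For large $T$, (7) gives $\ell_N\le c+5e^{-T}$. Since $N$ is valid, $c^*\le\ell_N$. Optimality in the linear program gives

$$c+Te^{-T}\operatorname{tr}E\le c^*+Te^{-T}\operatorname{tr}E^*.$$

Both traces are bounded by $nT$ in absolute value. It follows that

$$\operatorname{tr}E\le\operatorname{tr}E^*+\frac5T,\qquad\ell_N-c^*\le(5+2nT^2)e^{-T}\le T^3e^{-T}\le e^{-T/2}.$$

By (9), $\operatorname{vol}K_N\ge2^{-n}e^{-T\operatorname{tr}E^*-6}\operatorname{vol}\mathbb B$. Applying (11) with $\gamma=T^3e^{-T}$, we find

$$\frac{\operatorname{vol}\{\phi\le\ell_N\}}{\operatorname{vol}K_N}=O(T^{3n+3}),$$

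which is at most $T^{7n}$ for large $T$. By Lemma 2.2 the rounding is not abandoned. The new state has $\bar h_{\rm new}\le(\ell_N-c^*)\bar h\le e^{-T/2}\bar h$. $\square$

**4.4. Rate of convergence in the tame case.** Given $f$ and the initial simplex $K^0$, put

$$S^0=\{f\le\max_{K^0}f\},\qquad\Omega=S^0+6(S^0-S^0),\qquad\kappa=\frac{\operatorname{vol}S^0}{\operatorname{vol}K^0},\qquad\Delta=\max_\Omega f-\min f.$$

The method does not need to know these quantities.

**THEOREM 4.4.** *Let $\{f_a\}_{a\in A}$ be a tame family of finite convex functions on $\mathbb R^n$ satisfying $(H_0)$. There is a constant $C$, depending only on the family, with the following property. For every $f=f_a$, every initial simplex, every choice of subgradients by the oracle and every $0<\varepsilon\le\Delta/3$, the method $(EF)$ finds a point $\bar x$ with $f(\bar x)-\min f\le\varepsilon$ after at most*

$$C\Big[1+\ln\kappa+\Big(\ln\ln\frac\Delta\varepsilon\Big)^2\Big]$$

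*calls.*

*Proof.* The first rounding costs $O(1+\ln\kappa)$ calls. Put $\Lambda=\ln(2\Delta/\varepsilon)$, and let $C$ denote constants depending only on the family.

By Proposition 4.3, a stage with parameter $T$ can fail at position $t$ only if $d_f(e^{-t})\ge e^{-3(n+2)T}/(2R)$. By Proposition 3.1, these positions lie in at most $C$ intervals of length $CT$. The first gap is at most $\Delta$. Lemma 2.3 then shows that at most $C\ln(2+\Lambda)$ stages begin with $h>\varepsilon$.

Each of these stages has $T\le\max\{T_0,8\Lambda\}$. Its line searches are applied to functions

$$q(s)=\frac{f_a(x+s(x'-x))-\ell}{\bar h},\qquad q(0)\le0,\quad q(1)>1,$$

which form a tame family with parameters $(a,x,x',\ell,\bar h)$. By Lemma 4.2 the searches stay in $\Omega$, and $q(2)\le\Delta/\bar h\le e^\Lambda$. By Proposition 4.1, each stage costs at most $C\ln(2+\Lambda)$ calls. Multiplying the two bounds proves the theorem. $\square$

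**COROLLARY 4.5.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and satisfy $(H_0)$. Assume that*

$$(H_1)\qquad\text{the restriction of }f\text{ to every closed ball is tame,}$$

*as is the case when $f$ is subanalytic. Let $x_k$ be the best point among the first $k$ calls of $(EF)$. Then there is a $c>0$ such that, for all large $k$,*

$$f(x_k)-\min f\le\exp\big(-e^{c\sqrt k}\big),\qquad\operatorname{dist}(x_k,\operatorname{Argmin}f)\le\exp\big(-e^{c\sqrt k}\big).$$

*Proof.* Take a closed ball $B$ containing $\Omega$ in its interior, and define

$$\tilde f(x)=\max\{f(y)+\langle g,x-y\rangle:y\in B,\ g\in\partial f(y)\}.$$

This function is finite, convex and tame, and it agrees with $f$ on $B$. If $h_0$ is the first gap, then $S_{2h_0}\subset\Omega$ by (4). By convexity $\tilde f$ has the same level sets up to this level, so $d_f=d_{\tilde f}$ on $(0,h_0]$. The line searches see only values in $\Omega$. The proof of Theorem 4.4 therefore applies, and inverting its bound gives the first estimate.

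The second follows, with a smaller $c$, from the Łojasiewicz inequality [6]: there are $C,\alpha>0$ such that $\operatorname{dist}(x,\operatorname{Argmin}f)\le C(f(x)-\min f)^\alpha$ on $B$. $\square$

EXAMPLE 1. *Eigenvalue optimization.* Consider the functions

$$f(x)=\lambda_{\max}\Big(A_0+\sum_{i=1}^nx_iA_i\Big),$$

with $A_i$ symmetric of order $m$. Those satisfying $(H_0)$ form a semialgebraic family. Theorem 4.4 applies with $C=C(m,n)$, whether or not the associated semidefinite program is nondegenerate or strictly complementary. A call requires only the largest eigenvalue and one corresponding eigenvector.

EXAMPLE 2. *Viscosity method.* Let $f$ be tame and satisfy $(H_0)$. The functions $f+\frac\mu2|\cdot|^2$, $0\le\mu\le1$, form a tame family. For a fixed initial simplex, $\kappa$ and $\Delta$ are bounded on it. So the bound on the number of calls is independent of $\mu$, in spite of the loss of strong convexity as $\mu\to0$.

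REMARK. Constraints can be included through a finite exact penalty function. A bare separation oracle would not suffice: minimizing $x$ over an unknown interval $[a,1]$ with such an oracle is a binary search. We do not know whether the square in Theorem 4.4 can be removed.

**5. Convergence under a scaling condition.** Tameness was used only to bound the Euler defect and the cost of the line searches. Both can also be controlled when a rescaling of $f$ converges. We write $h^E=\exp((\ln h)E)$ and consider the following assumption.

$(H_2)$ There are a minimizer $\hat x$ and a matrix $E$ with real eigenvalues such that

$$f_h(y)=\frac{f(\hat x+h^Ey)-\min f}{h}$$

converges pointwise, as $h\to0$, to a finite function $\varphi$ with bounded level sets.

The method is not given $\hat x$, $E$ or $\varphi$.

**THEOREM 5.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and satisfy $(H_0)$ and $(H_2)$. Then $(EF)$ reaches accuracy $\varepsilon$ after $o(\ln(1/\varepsilon))$ calls. Equivalently, $(f(x_k)-\min f)^{1/k}\to0$.*

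*Proof.* By convexity the convergence in $(H_2)$ is locally uniform. The identity $f_h(s^Ey)=sf_{sh}(y)$ gives $\varphi(s^Ey)=s\varphi(y)$. For $g\in\partial\varphi(y)$ we thus have

$$s\varphi(y)\ge\varphi(y)+\langle g,s^Ey-y\rangle,$$

with equality at $s=1$. Differentiating there yields $\langle g,Ey\rangle=\varphi(y)$.

The sets $\{f_h\le2\}$ are uniformly bounded for small $h$. On them the subgradients of $f_h$ are bounded, and their limits are subgradients of $\varphi$. Hence $\langle g,Ey\rangle-f_h(y)\to0$, uniformly for $f_h(y)\le2$ and $g\in\partial f_h(y)$.

We check that this field is admissible. Let $S=\{\varphi\le1\}$, and take affine coordinates in which $\mathbb B\subset S\subset n\mathbb B$. The maps $e^{\pm E}$ send $S$ into $\{\varphi\le3\}\subset5n\mathbb B$, so $e^E\in\mathcal G$ in these coordinates. It follows that $E(S)\subset\frac M2(S-S)$. The bodies $\{f_h\le1\}$ converge to $S$, so $y\mapsto Ey$ is admissible for $f_h$ at level $1$ when $h$ is small. We conclude that

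$$d_f(h)=d_{f_h}(1)\to0.$$

By Lemma 4.2 and the local boundedness of the $f_h$, the values $q(2)$ in the line searches are bounded. By the first part of Proposition 4.1, stage $j$ costs at most $C\ln T_j$ calls, where $C$ depends on $f$ and $K^0$.

Assume that the method does not stop. By Proposition 4.3 each value of $T$ gives only finitely many failures, so $T_j\to\infty$. Charge each failure with parameter $T>T_0$ to the last preceding success with parameter $T/2$. No success is charged twice.

Let $J$ be the last stage beginning with $h>\varepsilon$, and let $\mathcal S$ be the set of successful stages before it. The number of calls up to the end of stage $J$ is at most a constant times

$$1+\ln T_J+\sum_{j\in\mathcal S}\ln T_j.$$

With $h_0$ the first gap, we have $\sum_{j\in\mathcal S}T_j\le4\ln(h_0/\varepsilon)$ and $T_J\le\max\{T_0,8\ln(h_0/\varepsilon)\}$. Since $\ln T_j=o(T_j)$, the result follows. $\square$

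EXAMPLE 3. *Partly smooth functions.* Let $\hat x=0$ and $f(0)=0$. Suppose that $0\in\operatorname{ri}\partial f(0)$ and that $f$ grows at least quadratically near $0$. Put $\mathcal V=\operatorname{span}\partial f(0)$ and $\mathcal U=\mathcal V^\perp$. Assume that $f$ is partly smooth [14]: there is a $C^2$ manifold through $0$, with tangent space $\mathcal U$, along which $f$ is $C^2$ and $\partial f$ is continuous.

Write this manifold as $m(u)=u+Q(u)+o(|u|^2)$ for $u\in\mathcal U$, with $Q:\mathcal U\to\mathcal V$ quadratic. Then $f(m(u))=H(u)+o(|u|^2)$ for a positive definite quadratic form $H$. Let $E$ equal $\frac12I$ on $\mathcal U$ and $I$ on $\mathcal V$. For $u\in\mathcal U$ and $w\in\mathcal V$,

$$h^E(u+w)=m(\sqrt h\,u)+h(w-Q(u))+o(h).$$

Apply the subgradient inequality at both $m(\sqrt h\,u)$ and $h^E(u+w)$. The continuity of $\partial f$ along the manifold and its outer semicontinuity give

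$$\lim_{h\to0}f_h(u+w)=H(u)+f'(0;w-Q(u)).$$

This limit is finite and has bounded level sets, so Theorem 5.1 applies. Thus $(EF)$ is superlinear in the nondegenerate $\mathcal{VU}$ setting, with every oracle call counted and with no second-order information. The case $\mathcal U=\{0\}$ covers every finite convex function with a unique sharp minimizer.
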